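# A Short Regret Analysis for Risk-Aware Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a risk-aware multi-agent multi-armed bandit (MAMAB), a platform pays agents to pull arms with unknown utilities and capacities, and is penalized when their revenues fluctuate. The main theorem of Shao, Ye, and Lui gives a logarithmic regret bound for their payment algorithm. We give a short, self-contained proof. A one-step variance identity bounds the value of every competing policy, and each wrong assignment is traced to its first misplaced agent. The printed theorem omits three hypotheses, which we state and show by example cannot be dropped. The same tools handle aggregate feedback and a variant of the algorithm for correlated risks.

**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Regret bounds.

**KEYWORDS:** Mean-variance bandits, multi-agent systems, arm capacities

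## 1 INTRODUCTION

### 1.1 Motivations

A multi-armed bandit models repeated choice among options with unknown random utilities. A risk-averse learner cares about the spread of these utilities as well as their average. The *mean-variance* (MV) criterion expresses this by subtracting the empirical variance from a multiple of the empirical mean.

Shao, Ye, and Lui [1] apply this criterion to a platform, such as a crowdsourcing service, that distributes agents over tasks. Each task has an unknown capacity, and some tasks are reserved for VIP agents. Their main result [1, Theorem 1] is an $O(\log T)$ regret bound for the sum of the agents' MV values.

Two features complicate the analysis. First, the empirical variance couples all time slots, so even a platform that knows the model should act adaptively. Second, one misranked arm or underestimated capacity can displace many agents of both types. We show that each difficulty takes only a few lines to remove.

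### 1.2 Contributions

- *A direct bound on the optimal policy:* Welford's identity shows that adaptivity gains at most $1/t$ per agent in slot $t$. This needs no gaps, stopping times, or concentration.
- *One argument for all assignment errors:* The first misplaced agent reveals either an unresolved capacity or one inaccurate index. VIPs and non-VIPs need no separate accounting.
- *The scope of the main theorem:* We obtain an explicit regret bound and deduce the inequality of [1] under three hypotheses. Without any one of them, that inequality can fail.
- *The other two settings:* We also prove logarithmic regret under aggregate feedback. For correlated risks our result is partial: we obtain the rate of [1] with a modified probing step and a lower bound on the risk weight.

## 2 RELATED WORK

The relevant literature falls into two groups: (1) risk-aware bandits, and (2) bandits with several agents or shared arms.

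Sani *et al.* [2] introduced MV bandits. The closest analysis to ours is that of Vakili and Zhao [3]. They compare the optimal policy with the best single arm through an exact regret expansion and, for small gaps, an estimate for stopped sample means. Cassel *et al.* [4] make such comparisons for general functionals of the empirical distribution. We replace this step with the classical identity of Welford [5], which we have not seen used for this purpose. The chi-square index is due to Liu *et al.* [6], and our count of index errors follows a textbook argument [7, Chapter 8]. The index for correlated risks comes from Du *et al.* [8].

Wang *et al.* [9] designed the capacity estimator and analyzed it with time-uniform confidence intervals. Lemma 3 is a version of their sample-size bound that needs only a union bound. Charging a wrong matching to a misranked pair appears in Liu *et al.* [10].

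The proofs of [1] are in a separate technical report, which we have not seen. Our comparison is therefore with the published analyses above. We use no lemma or proposition of [1].

## 3 SYSTEM MODEL

We recall the model of [1], describing the arms and agents in Section 3.1 and the objective in Section 3.2.

### 3.1 Arms and agents

There are $K\ge2$ arms, $N$ agents, and $T\ge2$ slots. We write $L=\ln T$. The $N^H\ge1$ VIP agents may use every arm, while the others may use only the arms outside a set $\mathcal K^H$. Any agent may idle.

Arm $k$ has a known cost $c^k\ge0$ and an unknown capacity $m^k\in\{1,\dots,N^H\}$. The vectors $X_t\sim\mathcal N(\boldsymbol\mu,\Sigma)$ are independent over time, with $\sigma_k^2=\Sigma^{k,k}\le1$. Outside Section 6 and its proof, $\Sigma$ is diagonal.

If $n\ge1$ agents pull arm $k$ and share a payment $r$, the utility is $\min\{n,m^k\}X_t^k$. Each of these agents generates the revenue $(\min\{n,m^k\}X_t^k-r)/n$. An idle agent generates zero.

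The algorithms always pay $r=c^kn$. The intended assignment is then a Nash equilibrium: every agent has payoff zero, and a deviation yields at most zero.

### 3.2 Platform's risk-aware problem

Let $\bar Y_t$ be the average of $Y_1,\dots,Y_t$. For a risk tolerance $\rho>0$, define

$$\mathrm{MV}(Y)=\mathbb E\sum_{t=1}^T\big[\rho Y_t-(Y_t-\bar Y_T)^2\big].$$

The *value* of a policy is the sum of $\mathrm{MV}$ over the agents' revenue sequences. Put $\theta^k=\mu^k-c^k$, and call $\eta^k=\rho\theta^k-\sigma_k^2$ the *score* of arm $k$. As in [1], we assume $\eta^1\ge\dots\ge\eta^K>0$, so $\mu^k>c^k$. Idling has $\theta=\eta=0$.

The regret $Reg^{multi}$ is the value lost against the best non-anticipating policy that knows the parameters, respects the capacities, and pays $r=c^kn$. This is Problem (24) of [1]. Our proof also allows the benchmark to pay more than $c^kn$.

## 4 INDEPENDENT RISKS: MV OF EACH AGENT'S REVENUE

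Sections 4.1–4.3 describe Algorithm 1 of [1] and the assignment it aims for. We state the theorem in Section 4.4 and prove it in Section 4.5.

### 4.1 Notations and calculations

The confidence levels $\alpha$ and $\delta$ are left open in [1]. We take $\alpha=T^{-2}$ and $\delta=T^{-8}$.

*Index.* Suppose that an arm of cost $c$ has per-agent utility samples $Z_1,\dots,Z_s$ before slot $t$. Let $Q_s=\sum_{i\le s}(Z_i-\bar Z_s)^2$, and let $\chi_{s-1}$ be the upper $\alpha$-quantile of the chi-square law with $s-1$ degrees of freedom. The index is

$$B=\rho\Big(\bar Z_s-c+\sqrt{\kappa\ln t/s}\Big)-Q_s/\chi_{s-1}.\tag{1}$$

We set $B=+\infty$ for $s\le1$, where the formula is undefined. The index of [1] has $\kappa=1$, and we allow any $\kappa\ge1$.

*Capacity bounds.* Each arm has bounds $m_l$ and $m_u$, initially $1$ and $N^H$. The arm is *resolved* when they agree. A *probe* is a slot in which $m_u$ VIPs pull it.

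Let $\hat\mu$ be the average of its $\tau$ per-agent samples, and let $\hat\nu$ be the average utility of its $\iota$ probes. Put $w=\phi(\tau)+\phi(\iota)$, where

$$\phi(s)^2=\Big(1+\frac1s\Big)\frac{\ln(2\sqrt{s+1}/\delta)}{2s}.$$

After a probe, update

$$m_l\leftarrow\max\Big\{m_l,\Big\lceil\frac{\hat\nu}{\hat\mu+w}\Big\rceil\Big\},\qquad m_u\leftarrow\min\Big\{m_u,\Big\lfloor\frac{\hat\nu}{\hat\mu-w}\Big\rfloor\Big\}.\tag{2}$$

An update is skipped if its denominator is not positive. The floor follows [9]. The ceiling in [1, (30)] is a misprint, since it returns $m^k+1$ on accurate data.

### 4.2 Target assignment

Order the agents with the non-VIPs first. Given a ranking of the arms and a number of seats on each, *greedy seating* gives each agent in turn the best eligible arm with a vacant seat. Ties go to the smaller label. Idling ranks last and has unlimited seats.

The *target* is the greedy seating for the scores $\eta^k$ and the capacities $m^k$. It is the approximated optimal solution of [1]. Let $\mathcal K^*$ be the set of arms it uses, and let $\eta^*$ be the sum of its agents' scores. Define the gaps

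$$d_k=\min\{|\eta^k-\eta^j|:\ j\ne k,\ \{j,k\}\cap\mathcal K^*\neq\emptyset\}.$$

### 4.3 Algorithm description

**Algorithm 1** ([1]). In the first $K$ slots, one VIP pulls each arm once. Then repeat the following until slot $T$.

- *Regular slot:* Use the greedy seating for the indices $B^k$ and the bounds $m_l^k$.
- *Capacity update:* Probe each unresolved arm just used, one slot per arm, and apply (2).

The per-agent samples are the utilities in non-probe slots, divided by the number of agents on the arm.

### 4.4 Regret upper bound

Theorem 1 of [1] asserts that, for an unspecified constant $C$,

$$\begin{aligned}Reg^{multi}\le{}&\sum_k\frac{49\omega^k(m^k)^2L}{(\mu^k)^2}+N\sum_{k>1}\frac{\Gamma_{k,1}^2}{\Delta_{k,1}}+N+1\\&+2\sum_{k\notin\mathcal K^*}m^k(\Delta_{k,1}+\Gamma_{k,1}^2)\Big[\Big(\frac{4\rho^2}{\Delta_{k,\Phi}^2}+CN\Big)L+2N+1\Big].\end{aligned}\tag{3}$$

Here $\Delta_{k,j}=\eta^j-\eta^k$, $\Gamma_{k,j}=\theta^j-\theta^k$, and $\Phi=\max\mathcal K^*$. Also $\omega^k=2f^*+2c^kN^H$, where $f^*\ge0$ is the optimal one-slot value in Section 6.

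We use the following constants, with $H(0)=0$:

$$M=\max_k\mu^k,\qquad G=N(2\rho M+4M^2+1),\qquad v=\max_{k\in\mathcal K^*}\sigma_k^2,$$

$$b(\sigma)=\rho(\sqrt\kappa+2\sigma)+8\sigma^2,\qquad H(v)=\sum_{t=1}^Tt^{-\kappa/(2v)}.$$

**Theorem 1.** *Assume (i) every $d_k$ is positive. Then Algorithm 1 satisfies*

$$Reg^{multi}\le N(1+L)+G\Big[12K+\sum_k\frac{980(m^k)^2L}{(\mu^k)^2}+\sum_k\frac{b(\sigma_k)^2\,(4L+2H(v))}{d_k^2}\Big].\tag{4}$$

*If also (ii) $v\le\kappa/2$, the regret is $O(\ln T)$. If moreover (iii) some arm lies outside $\mathcal K^*$, then (3) holds for all $T\ge2$, with $C$ depending only on the instance and $\kappa$.*

**Remark:** The first term of (4) pays for the adaptivity of the benchmark. The two sums pay for learning the capacities and the ranking. Taking $\kappa=2$ makes (ii) automatic.

Our numerical constants are larger than those displayed in (3), and our benchmark term is logarithmic. Both differences are absorbed by $C$. The next result, proved in Appendix A, shows that $C$ must depend on the instance and that none of (i)–(iii) can be omitted.

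**Proposition 1.** *Let $\kappa=1$.*

*(a) Without (i), the regret can be linear while the right side of (3) is logarithmic. Even under (i)–(iii), no universal $C$ works.*

*(b) For each $v\in(1/2,1]$, some instance satisfying (i) and (iii) has regret at least $T^{1-1/(2v)-o(1)}$. This matches the exponent of $H(v)$.*

*(c) Without (iii), inequality (3) can fail.*

### 4.5 Proof of Theorem 1

The first lemma removes the coupling between slots.

**Lemma 1.** *Let $Y_t$ be square integrable, with conditional mean $y_t$ and conditional variance $v_t$ given the past and the decision in slot $t$. For every constant $z$,*

$$\sum_t\mathbb E\big[\rho y_t-v_t-(y_t-z)^2\big]\le\mathrm{MV}(Y)\le\sum_t\mathbb E\big[\rho y_t-v_t+v_t/t\big].$$

*Proof.* The lower bound follows from $\sum_t(Y_t-\bar Y_T)^2\le\sum_t(Y_t-z)^2$.

For the upper bound, let $S_t=\sum_{s\le t}(Y_s-\bar Y_t)^2$. Then $S_1=0$, and for $t\ge2$ we have Welford's identity

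$$S_t=\sum_{s\le t}(Y_s-\bar Y_{t-1})^2-t(\bar Y_t-\bar Y_{t-1})^2=S_{t-1}+\Big(1-\frac1t\Big)(Y_t-\bar Y_{t-1})^2.$$

Since $\bar Y_{t-1}$ is known before slot $t$, the last square has conditional mean at least $v_t$. Hence $\mathbb ES_T\ge\sum_t(1-1/t)\,\mathbb Ev_t$. ∎

We use two standard tail bounds:

- A standard normal $\xi$ satisfies $\mathbb P(|\xi|\ge x)\le e^{-x^2/2}$ for $x\ge0$.
- If $W$ is chi-square with $q$ degrees of freedom and $u>0$, each of the events $W/q\ge1+2u+2u^2$ and $W/q\le1-2u$ has probability at most $e^{-qu^2}$ [11, Lemma 1].

A *stream* is the sequence of values of a fixed linear function of $X_t$, read in slots that are selected before $X_t$ is drawn. After padding with independent copies, it is i.i.d., say with law $\mathcal N(a,\sigma^2)$. Arm $k$ has two streams: the values $X_t^k$ in its non-probe slots, and those in its probes.

Call a stream *typical* if, for all $s\le T$,

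$$|\bar Z_s-a|\le2\sigma\sqrt{L/s}\qquad\text{and, if }s\ge2,\qquad\sigma^2\big(1-8\sqrt{L/s}\big)\le Q_s/\chi_{s-1}\le\sigma^2.$$

For fixed $s$, each of these three inequalities fails with probability at most $T^{-2}$. For the first, use the normal tail. For the last, use the definition of $\chi_{s-1}$, since $Q_s$ is $\sigma^2$ times a chi-square variable.

For the middle one, take $u=\sqrt{2L/(s-1)}\le2\sqrt{L/s}$. Then $\chi_{s-1}\le(s-1)(1+2u+2u^2)$, and $Q_s\ge\sigma^2(s-1)(1-2u)$ with probability at least $1-T^{-2}$. Now use $Q_s\ge0$ and $1-2u\ge(1-4u)(1+2u+2u^2)$.

Thus a stream is atypical with probability at most $3/T$.

Next, fix a stream with index (1) and score $\eta=\rho(a-c)-\sigma^2$, and fix $d>0$. Call a slot *high* if the stream is read in it and $B\ge\eta+d/2$. Call it *low* if $B\le\eta-d/2$.

**Lemma 2.** *Count slots only on the event that the stream is typical, and write $b=b(\sigma)$. There are at most $2+4b^2L/d^2$ high slots. The expected number of low slots is at most $2b^2H(\sigma^2)/d^2$.*

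*Proof.* With $s\ge2$ samples, typicality gives

$$\rho\big(\bar Z_s-a+\sqrt{\kappa\ln t/s}\big)\le B-\eta\le b\sqrt{L/s}.\tag{5}$$

A high slot therefore has $s\le1$ or $s\le4b^2L/d^2$. Each high slot increases $s$, which proves the first claim.

A low slot $t$ requires $a-\bar Z_s\ge\sqrt{\kappa\ln t/s}+d/(2\rho)$ for some $s$. This is impossible if $\sigma=0$. Otherwise its probability is at most

$$\sum_{s\ge1}t^{-\kappa/(2\sigma^2)}e^{-sd^2/(8\rho^2\sigma^2)}\le t^{-\kappa/(2\sigma^2)}\,\frac{8\rho^2\sigma^2}{d^2}.$$

Sum over $t$ and use $2\rho\sigma\le b$. ∎

**Lemma 3.** *If both streams of an arm with mean $\mu>0$ and capacity $m$ are typical, then $m_l\le m\le m_u$ throughout. The arm is probed at most $1+490m^2L/\mu^2$ times.*

*Proof.* For $s\le T$ we have $4L/s\le\phi(s)^2\le10L/s$. While $m_l\le m\le m_u$, a per-agent sample equals $X_t^k$ and a probe returns $mX_t^k$. Hence $|\hat\mu-\mu|\le\phi(\tau)$ and $|\hat\nu/m-\mu|\le\phi(\iota)$. It follows that $m(\hat\mu-w)\le\hat\nu\le m(\hat\mu+w)$, so (2) keeps the bounds valid.

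Each probe comes with a new per-agent sample, so $\tau\ge\iota$. Both radii are thus at most $p=\sqrt{10L/\iota}$. Once $\iota>490m^2L/\mu^2$, we have $\mu>7mp\ge(4m+3)p$, and so

$$\frac{\hat\nu}{\hat\mu+w}\ge\frac{m(\mu-p)}{\mu+3p}>m-1,\qquad\frac{\hat\nu}{\hat\mu-w}\le\frac{m(\mu+p)}{\mu-3p}<m+1.$$

The arm is then resolved. ∎

*Proof of Theorem 1.*

**Step 1: Bound the benchmark.** Among the assignments that respect the capacities and maximize the total score, take one that agrees with the target on the longest initial segment of agents. Suppose that the next agent sits on $k$ but has target $j\ne k$. Greedy seating gives $\eta^k\le\eta^j$.

If $j$ has a vacant seat, move the agent there. Otherwise a later agent sits on $j$, and we swap the two. The swap is allowed because eligibility only grows along the order. Either move extends the agreement without lowering the score, a contradiction.

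Thus every assignment of the benchmark has total score at most $\eta^*$. By the upper bound of Lemma 1, its value is at most $T\eta^*+N(1+L)$.

**Step 2: Reduce regret to a count.** Let $R$ be the number of slots in which the algorithm's assignment differs from the target. For an agent with target $j$, apply the lower bound of Lemma 1 with $z=\theta^j$.

When the target is played, the summand equals $\eta^j$. In every slot, including probes, $|y_t|\le M$ and $v_t\le1$, so the summand is at least $\eta^j-G/N$. Summing over agents and using Step 1,

$$Reg^{multi}\le N(1+L)+G\,\mathbb ER.\tag{6}$$

**Step 3: Inspect the first misplaced agent.** The event that one of the $2K$ streams is atypical contributes at most $6K$ to $\mathbb ER$. Assume now that all are typical, and let $P$ be the number of probes.

Set aside the $K$ initial slots, the $P$ probes, and the regular slots that use an unresolved arm. There are at most $P+1$ of the last kind, since each is followed by a probe unless it is slot $T$.

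In any remaining slot counted by $R$, take the first agent whose seat $k$ differs from its target $j$. The earlier agents sit as in the target, so:

- Seat $k$ was available when the target was built, because $m_l^k\le m^k$.
- Seat $j$ was available to the algorithm. Otherwise $j$ would be full, hence used, hence resolved, and therefore also full at this stage of the target.

Idling ranks last in both seatings, so $j$ and $k$ are both arms. The two greedy choices give $B^k\ge B^j$ and $\eta^j\ge\eta^k$. As $j\in\mathcal K^*$, we have $\eta^j-\eta^k\ge(d_j+d_k)/2$. The slot is therefore high for $k$ with $d=d_k$, or low for $j$ with $d=d_j$.

Lemmas 2 and 3 now give

$$\mathbb ER\le7K+1+2\sum_k\Big(1+\frac{490(m^k)^2L}{(\mu^k)^2}\Big)+\sum_k\Big(2+\frac{b(\sigma_k)^2(4L+2H(v))}{d_k^2}\Big).$$

Together with (6), this proves (4).

Under (ii), $H(v)\le1+L$, so the right side of (4) is at most $AL$ with $A$ independent of $T$. Since $1\in\mathcal K^*$, hypotheses (i) and (iii) give an arm $k\notin\mathcal K^*$ with $\Delta_{k,1}>0$. All terms of (3) are nonnegative, so (3) holds with $C=A/(2N\Delta_{k,1})$. ∎

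## 5 INDEPENDENT RISKS: MV OF THE TOTAL REVENUE

Here the platform sees only the total utility. The regret $Reg^{sum}$ is measured by the MV of the total revenue.

### 5.1 Notations and algorithm

Let $\mathcal A(\boldsymbol m)$ be the set of integer vectors $0\le\boldsymbol n\le\boldsymbol m$ with $\sum_kn^k\le N$ and $\sum_{k\in\mathcal K^H}n^k\le N^H$. Each vector acts as an arm with cost $\sum_kn^kc^k$, variance $\sigma_{\boldsymbol n}^2=\sum_k(n^k)^2\sigma_k^2$, and score $\eta(\boldsymbol n)=\rho\,\boldsymbol n^\top\boldsymbol\theta-\sigma_{\boldsymbol n}^2$.

In a regular slot, **Algorithm 2** of [1] plays the vector in $\mathcal A(\boldsymbol m_l)$ with the largest index (1). Each unresolved arm just used then gets a *two-slot probe*. It is played alone with $m_u$ agents and then with $m_l$ agents, and these observations feed (2).

### 5.2 Regret upper bound

**Theorem 2.** *Suppose that $\eta$ has a unique maximizer on $\mathcal A(\boldsymbol m)$ and that $\sigma_{\boldsymbol n}^2\le\kappa/2$ on this set. Then Algorithm 2 has $Reg^{sum}=O(\ln T)$, with a constant depending on the instance and $\kappa$.*

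**Remark:** As before, this gives the inequality of [1, Theorem 2] for a suitable $C$. That inequality is finite only when the maximizer is unique. The choice $\kappa=2N^2$ always meets the variance condition. The proof is in Appendix B.

## 6 CORRELATED RISKS: MEAN-COVARIANCE

Now $\Sigma$ need not be diagonal, and we assume that every $\mu^k>0$. Playing $\boldsymbol n\in\mathcal A(\boldsymbol m)$ is worth $f(\boldsymbol n)=\boldsymbol n^\top\boldsymbol\theta-\rho\,\boldsymbol n^\top\Sigma\boldsymbol n$. The regret $Reg^{CV}$ is the expected total shortfall from $f^*=\max_{\mathcal A(\boldsymbol m)}f$.

### 6.1 Notations and algorithm

Before slot $t$, let $\tau^{ij}$ count the non-probe slots that used both $i$ and $j$. Let $\hat\Sigma^{ij}$ be the average over these slots of $(X^i-\hat\mu^i)(X^j-\hat\mu^j)$, where $\hat\mu^i$ is the current mean of the $\tau^{ii}$ samples of arm $i$. With $x^{ij}=\ln t/\tau^{ij}$, put

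$$g^{ij}=16\max\{3x^{ij},\sqrt{3x^{ij}}\}+\sqrt{48x^{ij}x^{ii}}+\sqrt{36x^{ij}x^{jj}}.$$

Let $V^{ij}$ be the sum of the estimates $\hat\Sigma^{ij}$ recorded after those $\tau^{ij}$ slots, plus $\lambda\tau^{ii}\hat\Sigma^{ii}$ if $i=j$, where $\lambda>0$. With $\beta_t=\ln(t\ln^2t)+K\ln\ln t+\frac K2\ln(1+e/\lambda)$, define

$$E_t(\boldsymbol n)=\Big[2\beta_t\sum_{i,j}\frac{n^in^jV^{ij}}{\tau^{ii}\tau^{jj}}\Big]_+^{1/2},\qquad I_t(\boldsymbol n)=\boldsymbol n^\top(\hat{\boldsymbol\mu}-\boldsymbol c)+E_t(\boldsymbol n)-\rho\,\boldsymbol n^\top(\hat\Sigma-g)\boldsymbol n.$$

**Algorithm 3** of [1] spends $K^2$ slots playing every arm and every feasible pair, and then maximizes $I_t$ over $\mathcal A(\boldsymbol m_l)$. We study a variant in which *every* unresolved arm gets a two-slot probe after each regular slot. Probe data are used only for the capacities.

### 6.2 Regret upper bound

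**Theorem 3.** *Let $\rho\ge1/6$ and $\Lambda=(\lambda+1)(1+\ln(1+1/\lambda))$. The variant satisfies*

$$Reg^{CV}=O\big((N\sqrt\Lambda+\rho N^2)K\sqrt T\ln T\big)+O(\ln T),$$

*where only the second implied constant depends on the instance.*

**Remark:** For fixed $N$, the leading term is within the bound of [1, Theorem 3]. The proof, in Appendix C, needs no confidence ellipsoid, because the slack in $g$ already covers the error in the means. We claim nothing for smaller $\rho$ or for the original probing rule.

## 7 CONCLUSIONS

We proved the logarithmic regret bound for risk-aware MAMAB by comparing both the optimal policy and the algorithm with one fixed assignment. Welford's identity handled the first comparison, and the first misplaced agent handled the second. We also identified three hypotheses that the theorem needs, and applied the same tools to the other two settings.

## APPENDIX

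### A Proof of Proposition 1

In all three examples, the costs are zero and the capacities are one.

**(a)** That ties cause costly switching is known [2, 3]. Take $N=3$, $N^H=1$, $\mathcal K^H=\{2,3\}$, and $\rho=1$. For $0\le\gamma\le1/T$, let the means be $(3,\,2+\frac1{16},\,2-\gamma,\,1)$ and the variances be $(0,\frac1{16},0,0)$.

The scores are $(3,2,2-\gamma,1)$, and $\mathcal K^*=\{1,2,4\}$. The right side of (3) is $O((1+C)L)$ uniformly in $\gamma$. There are no probes, and in each regular slot the VIP chooses between arms 2 and 3.

Let $T$ be large and the streams typical. For $t\ge\sqrt T$ and $s\ge2$, inequality (5) gives, for both arms,

$$2+\tfrac15\sqrt{L/s}\le B\le2+2\sqrt{L/s}.$$

Before its last pull, the more frequently used arm has $s\ge T/2-2$ samples. Comparing the indices in that slot shows that the other arm has at least $s/100$ samples. The two means differ by at least $1/16$, so the VIP's conditional means satisfy $\sum_t(y_t-\bar y_T)^2=\Omega(T)$.

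Put $\varepsilon_t=Y_t-y_t$. We have $\mathbb E\sum_ty_t\varepsilon_t=0$, $\mathbb E(\sum_t\varepsilon_t)^2\le T$, and $|\bar y_T|\le3$. Expanding the square gives

$$\mathbb E\sum_t(Y_t-\bar Y_T)^2=\mathbb E\sum_t(y_t-\bar y_T)^2+\sum_t\mathbb Ev_t+O(\sqrt T).$$

The VIP's MV is thus at most $2T-\Omega(T)$. The other two agents contribute at most $4T$, while the target has value at least $6T$. The regret is $\Omega(T)$ uniformly in $\gamma$. Taking $\gamma=0$ proves the first claim, and taking $\gamma=1/T$ proves the second.

**(b)** This is the familiar failure of an index with too small a bonus. Take $N=N^H=\rho=1$, means $(3,1)$, and variances $(v,0)$. The index of arm 2 is always at least 1.

With probability $T^{-1/(2v)-o(1)}$, the first two samples of arm 1 average less than $-\sqrt{L/2}$. Its index then stays negative, and it is never pulled again. Since $\eta^1-\eta^2\ge1$, Lemma 1 bounds the regret below by $(T-2)T^{-1/(2v)-o(1)}-1-L$.

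**(c)** Take $K=N=N^H=T=2$, means $(2,1)$, and $\Sigma=0$. The two initial slots have value at most $3\rho$, while the target has value $6\rho$. The right side of (3) does not involve $C$ and stays bounded as $\rho\to\infty$. ∎

### B Proof of Theorem 2

Let $\boldsymbol n^*$ be the maximizer, and let $d>0$ be its margin over the next best vector. Apply Lemma 1 to the total revenue, with $z=\boldsymbol\theta^\top\boldsymbol n^*$. As in (6), we get $Reg^{sum}\le N^2(1+L)+O(\mathbb ER)$, where $R$ counts the slots that do not play $\boldsymbol n^*$.

Use one stream for each vector in $\mathcal A(\boldsymbol m)$ and two for each arm. As in Step 3, atypical streams, probes, and regular slots that use an unresolved arm contribute $O(L)$ to $\mathbb ER$. Consider any other slot that plays some $\boldsymbol n\ne\boldsymbol n^*$.

Treat the number of idle agents as one more non-VIP coordinate, so that all vectors sum to $N$. Choose $i$ with $n^i<n^{*i}$ and $j$ with $n^j>n^{*j}$, from the same class (VIP or non-VIP) if possible. Put

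$$\boldsymbol n'=\boldsymbol n+e_i-e_j,\qquad\boldsymbol n''=\boldsymbol n^*-e_i+e_j.$$

If $i$ and $j$ are in the same class, the totals on $\mathcal K^H$ are unchanged. Otherwise all deficits lie in one class and all surpluses in the other, so each of the two totals moves one step toward the other. In both cases $\boldsymbol n',\boldsymbol n''\in\mathcal A(\boldsymbol m)$.

Since $\eta$ is a sum of concave functions of single coordinates,

$$\eta(\boldsymbol n')-\eta(\boldsymbol n)\ge\eta(\boldsymbol n^*)-\eta(\boldsymbol n'')\ge d.$$

Moreover $\boldsymbol n'\in\mathcal A(\boldsymbol m_l)$, because $i$ is the idle coordinate, an unused arm, or a resolved arm. The algorithm preferred $\boldsymbol n$, so the slot is high for $\boldsymbol n$ or low for $\boldsymbol n'$. By Lemma 2, the expected number of such slots is $O(L)$. ∎

### C Proof of Theorem 3

The loss in any slot is bounded by a constant depending on the instance. Outside an event of probability $O(K/T)$, Lemma 3 applies to all arms, and $|X_t^k-\mu^k|\le2\sqrt L$ for all $t$ and $k$. All capacities are then known after $O(L)$ slots. Consider a later slot $t$, and write $\varepsilon=X-\boldsymbol\mu$.

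For each pair $i,j$ (including $i=j$) and each sample size up to $t$, apply the normal tail to $\varepsilon^i$ and $\varepsilon^j$, and the chi-square tails to $\varepsilon^i\pm\varepsilon^j$. The last two variances sum to at most 4, and $4\varepsilon^i\varepsilon^j=(\varepsilon^i+\varepsilon^j)^2-(\varepsilon^i-\varepsilon^j)^2$. Outside an event of probability $O(K^2/t)$, the following therefore hold over the $\tau^{ij}$ slots:

- The averages of $\varepsilon^i$ and $\varepsilon^j$ are at most $2\sqrt{x^{ij}}$ in absolute value.
- The average of $\varepsilon^i\varepsilon^j$ is within $2\sqrt{2x^{ij}}+4x^{ij}$ of $\Sigma^{ij}$.

The exceptional events cost $O(L)$ in total. Expanding $\hat\Sigma^{ij}$ and using $x^{ii},x^{jj}\le x^{ij}$ and $\rho\ge1/6$, we obtain

$$|\hat\Sigma^{ij}-\Sigma^{ij}|\le2\sqrt{2x^{ij}}+16x^{ij}\le g^{ij}/2,\qquad|\hat\mu^i-\mu^i|\le2\sqrt{x^{ii}}\le\rho g^{ii}/2.$$

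Hence $f(\boldsymbol n)\le I_t(\boldsymbol n)\le f(\boldsymbol n)+E_t(\boldsymbol n)+2\rho\,\boldsymbol n^\top g\boldsymbol n$ on $\mathcal A(\boldsymbol m)$. The slot loses at most $E_t(\boldsymbol n_t)+2\rho\,\boldsymbol n_t^\top g\boldsymbol n_t$.

Every covariance estimate is at most $16L$ in absolute value, so $|V^{ij}|\le16L(\lambda+1)\sqrt{\tau^{ii}\tau^{jj}}$. Since $(\lambda+1)\beta_t=O(\Lambda KL)$, it follows that

$$E_t(\boldsymbol n)=O(L\sqrt{\Lambda K})\sum_i\frac{n^i}{\sqrt{\tau^{ii}}}.$$

Also $g^{ij}=O(L/\sqrt{\tau^{ij}})$.

Over regular slots, the weights $a_t^i=n_t^i/N$ satisfy $\sum_ia_t^i\le1$. Thanks to the initial slots, $\tau^{ii}\ge\sum_{s\le t}a_s^i$ at slot $t$. Therefore

$$\sum_{t,i}\frac{n_t^i}{\sqrt{\tau^{ii}}}\le2N\sum_i\Big(\sum_ta_t^i\Big)^{1/2}\le2N\sqrt{KT}.$$

The same argument with the weights $a_t^ia_t^j$ gives $\sum_{t,i,j}n_t^in_t^j/\sqrt{\tau^{ij}}\le2N^2K\sqrt T$. Summing the losses proves the theorem. ∎
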